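# POWER-LAW MEMORY COSTS AT MOST A LOGARITHM IN ESTIMATING A SMOOTH POSITIVE DENSITY ON AN INTERVAL FROM TRANSFORMED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

Suppose that a time series is an unknown increasing function of a stationary Gaussian process whose correlations decay like $k^{-D}$, where $0<D<1$. The mean integrated squared error of a kernel density estimator then contains a term of order $n^{-D}$. We show that this loss is almost entirely avoidable for densities on $[0,1]$ that are bounded away from zero and have $s$ bounded derivatives. Under a standard lower bound on the spectral density, the minimax risk is of exact order $n^{-2s/(2s+1)}\log n$ for every $D<2s/(2s+1)$, and of order $n^{-2s/(2s+1)}$ otherwise. In the first case all linear estimators are suboptimal by a power of $n$, and so is the sample mean as an estimator of the population mean. Our estimator measures the random distortion that dependence has produced in the realization at hand, and removes it. It needs no knowledge of the correlations if they are of bounded variation. A second estimator, which ignores the order of the data, gives memory-free rates, up to logarithms, for distributions with one sufficiently regular power-law tail.

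*AMS subject classifications.* Primary 62G07; secondary 62M10, 62C20.

*Key words and phrases.* Empirical process, Gaussian process, Hermite expansion, integrated squared error, long-range dependence, minimax rate, Stein's identity.

## 1. Introduction

A density with $s$ derivatives can be estimated from $n$ independent observations with mean integrated squared error (MISE) of order $n^{-2s/(2s+1)}$. When a kernel estimator is applied to a long-range dependent series, its MISE generally acquires a further term, of the same size as the variance of the sample mean. No choice of bandwidth removes this term, and under strong dependence it dominates. Results of this kind were obtained for functions of Gaussian processes by Hall, Lahiri and Truong (1995), Csörgő and Mielniczuk (1995) and Ho (1996), and for linear processes by Hall and Hart (1990) and Wu and Mielniczuk (2002). Ould Haye and Philippe (2011) treat cyclical memory. Claeskens and Hall (2002) showed that the effects on an individual realization appear much earlier, as soon as the correlations cease to be summable. They suggested that the resulting fluctuations of the optimal bandwidth would be very hard to follow from the data.

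This work concerns a particular estimator. It leaves open whether long memory destroys information about the density, or whether kernel estimators fail to use information that is present. There are good reasons to expect the former. For standard Gaussian long-memory series the sample mean has the best possible rate [Adenstedt (1974)]. In random-design regression the corresponding term belongs to the minimax risk [Efromovich (1999), Yang (2001)].

We shall show that the answer is the opposite for the most familiar class of densities: those supported on $[0,1]$, bounded away from zero and with $s$ bounded derivatives. Like Claeskens and Hall, we take the data to be an unknown monotone function of a Gaussian process with polynomially decaying correlations. For the usual models with correlations of size $k^{-D}$, we prove that the minimax MISE is of order

$$n^{-2s/(2s+1)}+\min\{n^{-D},\ n^{-2s/(2s+1)}\log n\}.$$

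Thus memory costs a factor $\log n$ once $D<2s/(2s+1)$, and the order of the cost does not grow as $D$ decreases. For example, when $s=2$ and $D=1/10$, no linear estimator has maximum risk of smaller order than $n^{-1/10}$, whereas the minimax rate is $n^{-4/5}\log n$.

The explanation lies in the behavior of a single realization. Let $F$ be the marginal distribution function, $f$ its density, $\Phi$ the standard Normal distribution function and $\bar Y$ the mean of the unobserved Gaussian values. The data resemble a sample from the random density

$$f(x)\{1+\bar Y\,b(x)+\cdots\},\qquad b=\Phi^{-1}\circ F,$$

and this is what a kernel estimator estimates. Near the origin, however, $b(x)$ behaves like $-\{2\log(1/x)\}^{1/2}$, a singularity that no density in the class possesses. Between $\delta$ and $2\delta$ it changes by an amount of order $\{\log(1/\delta)\}^{-1/2}$. On that scale the relative sampling error is $(n\delta)^{-1/2}$, and $f$ can be differenced away with error $\delta^s$. Hence $\bar Y$ can be measured, with error $n^{-s/(2s+1)}(\log n)^{1/2}$.

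For small $D$ the expansion has many further terms that matter. The two endpoints determine the first two. We determine the others from a form of Stein's identity whose empirical version retains root-$n$ accuracy under long memory. This is why only one logarithm is lost.

The expansion itself goes back to Taqqu (1975) and Dehling and Taqqu (1989). The idea of estimating its random coefficients from a histogram appears in multiple testing, where the null marginal distribution is known; see Efron (2007), and also Azriel and Schwartzman (2015). Here the marginal distribution is the unknown. Schick and Wefelmeyer (2007) and Truquet (2016) also use time-series structure to improve on kernel estimators, but under weak dependence and by a different mechanism.

Our results rely on the Gaussian dependence model holding in the tails, and on some regularity of a tail of $F$. They are asymptotic, and the estimators have not been tuned for moderate samples.

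## 2. Main results

### 2.1. *Model and assumptions*

Let $Y=(Y_1,\dots,Y_n)$ be Gaussian with zero mean and nonsingular correlation matrix $\Sigma=(\tau_{ij})$, each $Y_i$ having unit variance. We observe $X_i=F^{-1}\{\Phi(Y_i)\}$. For an integer $s\ge1$ and a constant $L\ge2$, let $\mathcal F$ be the class of densities on $[0,1]$ such that $f\ge1/L$ and $|f^{(j)}|\le L$ for $0\le j\le s$. Put

$$\varepsilon_n=n^{-s/(2s+1)},\qquad \ell=\log n,\qquad \bar v_n=\operatorname{var}(\bar Y),\qquad v_n=(\mathbf 1^T\Sigma^{-1}\mathbf 1)^{-1}.$$

Thus $v_n$ is the least variance of a linear combination of the $Y_i$ with weights summing to 1, and $v_n\le\bar v_n$.

For upper bounds we assume that, for an integer $m\ge3$ and a constant $M\ge1$,

$$\max_i\sum_j|\tau_{ij}|^{m+1}\le M.\tag{2.1}$$

A stationary series with correlations $\tau_k=O(k^{-D})$ satisfies (2.1) whenever $(m+1)D>1$. For lower bounds we assume that

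$$\text{the smallest eigenvalue of }\Sigma\text{ is at least }1/M.\tag{2.2}$$

Our main estimator uses a symmetric, nonnegative definite matrix $A$ that filters out the memory. Writing $\|\cdot\|$ for the operator norm, we require that

$$\|A\|\le M,\qquad\|A\Sigma\|\le M,\qquad\sum_i|(A\Sigma)_{ii}-\kappa|\le M\quad\text{for some }\kappa\ge1/M.\tag{2.3}$$

The value of $\kappa$ need not be known. Under (2.2) one may take $A=\Sigma^{-1}$. We shall see that for the usual long-memory series a fixed differencing matrix will do.

### 2.2. *The estimator*

Let $\phi=\Phi'$, and let $H_0=1$, $H_1(y)=y,\dots$ be the monic Hermite polynomials. Fix an infinitely differentiable function $\chi$, with values in $[0,1]$, that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For $\eta=(\eta_0,\dots,\eta_{m-1})$ define

$$p_\eta(y)=\chi(y/\ell)\sum_{k=0}^{m-1}\eta_kH_k(y),\qquad P_\eta=\Phi-\phi\,p_\eta .$$

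Put $a=n^{-1/(4m+4)}$ and $\mathcal E=\{\eta:|\eta|\le a\}$. For large $n$ and $\eta\in\mathcal E$, $P_\eta$ is a strictly increasing distribution function. The empirical distribution function of the $Y_i$ is close to $P_\xi$, where

$$\xi_k=\frac1{(k+1)!\,n}\sum_{i=1}^nH_{k+1}(Y_i),\qquad0\le k\le m-1.$$

In particular $\xi_0=\bar Y$. Our aim is to estimate the random vector $\xi$.

Let $F_n$ be the empirical distribution function of the $X_i$. Each candidate $\eta$ gives a corrected distribution function and a reconstruction of $Y$:

$$T_\eta=\Phi\circ P_\eta^{-1},\qquad\widehat F_\eta=T_\eta\circ F_n,\qquad\widehat Y_i(\eta)=P_\eta^{-1}\{F_n(X_i)-(2n)^{-1}\}.$$

Let $N$ be the least multiple of $s$ not less than $n^{1/(2s+1)}$, and put $\delta=1/N$ and $x_j=j\delta$. On each interval $[x_{is},x_{(i+1)s}]$, interpolate $\widehat F_\eta$ at the $s+1$ grid points by a polynomial of degree at most $s$. Let $\hat f_\eta$ be the derivative of this interpolant.

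We choose $\eta$ using two diagnostics. For $y\in\mathbb R^n$, with functions applied componentwise, let $S(y)$ be the vector with entries

$$S_j(y)=n^{-1}H_j(y)^TAy-(n^{-1}y^TAy)\,n^{-1}\sum_iH_j'(y_i),\qquad2\le j\le m-1.$$

For a function $G$ on $[0,1]$ put

$$\partial_-G=\delta^{-1}\sum_{j=0}^{s+1}(-1)^j\binom{s+1}jG(x_j),$$

and define $\partial_+G$ in the same way with $x_{N-j}$ in place of $x_j$. Let $B(\eta)=(\partial_-\widehat F_\eta,\partial_+\widehat F_\eta)$. Take $\hat\eta$ to be a measurable minimizer over $\mathcal E$ of

$$w\,|S\{\widehat Y(\eta)\}|+|B(\eta)|,\qquad w=\exp(\ell^{1/2}).\tag{2.4}$$

All that matters about $w$ is that it grows faster than each power of $\ell$ and more slowly than each positive power of $n$. Our estimators are $\hat f=\hat f_{\hat\eta}$ and $\widehat F=\widehat F_{\hat\eta}$. We write $\hat f^0$ for the version of $\hat f$ in which $\hat\eta_0$ is replaced by 0.

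### 2.3. *Upper and lower bounds*

**THEOREM 2.1.** *Assume* (2.1) *and* (2.3). *There exist $C=C(s,L,M)$ and $n_0=n_0(s,L,M,m)$ such that, for $n\ge n_0$ and all $f\in\mathcal F$,*

$$E\int(\hat f-f)^2+E\sup_x|\widehat F(x)-F(x)|^2+E(\hat\eta_0-\bar Y)^2\le C\varepsilon_n^2\log n,\tag{2.5}$$

$$E\int(\hat f^0-f)^2\le C(\varepsilon_n^2+\bar v_n).\tag{2.6}$$

By (2.5) and the triangle inequality, the realized $L_2$ error of any other estimator is estimated by its distance from $\hat f$, to within $O_p(\varepsilon_n\ell^{1/2})$. For kernel estimators this holds simultaneously for all bandwidths. Result (2.6) shows that, given a matrix satisfying (2.3), memory has no effect on the rate when $\bar v_n=O(\varepsilon_n^2)$. This covers cyclical memory with a spectral density that is bounded near the origin.

Next we show that the logarithm is necessary. Let $\mu=\int xf(x)\,dx$. Call an estimator *linear* if it has the form $n^{-1}\sum_iK_n(x,X_i)$ for a nonrandom, square-integrable $K_n$. Kernel, histogram and series estimators with nonrandom smoothing parameters are linear, including those that use boundary kernels.

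**THEOREM 2.2.** *Assume* (2.2). *There exists $c=c(s,L,M)>0$ such that, for large $n$ and all estimators $\tilde f$ and $\tilde\mu$, which may depend on $\Sigma$,*

$$\sup_{\mathcal F}E\int(\tilde f-f)^2\ge c\{\varepsilon_n^2+\min(v_n,\varepsilon_n^2\log n)\},\tag{2.7}$$

$$\sup_{\mathcal F}E(\tilde\mu-\mu)^2\ge c\min(v_n,\varepsilon_n^2\log n).\tag{2.8}$$

*If $\tilde f$ is linear, the left-hand side of* (2.7) *is also at least $c\bar v_n$.*

Under (2.1) and (2.2), these theorems determine the order of the minimax MISE whenever $\bar v_n=O(v_n+\varepsilon_n^2)$. Stationarity is not required.

### 2.4. *Long-range dependent time series*

Now let $Y_1,Y_2,\dots$ be stationary, with $\tau_k=(2\pi)^{-1}\int_{-\pi}^\pi e^{ikt}g(t)\,dt$. Assume that, for some $0<D<1$ and $c_0>0$,

$$\tau_k=O(k^{-D}),\qquad g(t)\ge c_0|t|^{D-1}\quad\text{for }0<|t|\le\pi.\tag{2.9}$$

**THEOREM 2.3.** *Under* (2.9),

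$$\inf_{\tilde f}\sup_{\mathcal F}E\int(\tilde f-f)^2\asymp\begin{cases}n^{-2s/(2s+1)}\log n,&D<2s/(2s+1),\\ n^{-2s/(2s+1)},&D\ge2s/(2s+1),\end{cases}$$

$$\inf_{\tilde\mu}\sup_{\mathcal F}E(\tilde\mu-\mu)^2\asymp\min\{n^{-D},\,n^{-2s/(2s+1)}\log n\}.$$

*Linear density estimators and the sample mean have maximum risk at least a constant multiple of $n^{-D}$.*

*Moreover, define $A$ by $y^TAy=\sum_{i=2}^n(y_i-y_{i-1})^2$. There is a sequence $m_n\to\infty$, depending only on $s$, such that with $m=m_n$ the bounds* (2.5) *and* (2.6) *hold, for large $n$, for every series satisfying* (2.9) *and $\sum_k|\tau_{k+1}-\tau_k|<\infty$. The constant may depend on the series.*

All these conditions hold for fractional Gaussian noise with Hurst index $1-D/2$, and for stationary, invertible fractional ARIMA processes with memory parameter $(1-D)/2$. In those models one estimator, using no information about the correlations, attains the minimax rate for every $D<2s/(2s+1)$.

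### 2.5. *Other tails, and unordered data*

Some restriction on a tail of $F$ is essential. If a class contains all small shifts $\Phi(\Phi^{-1}\circ F+\theta)$ of one of its members, then (3.14) below shows that a squared error of order $v_n$ cannot be avoided. The regularity condition that Claeskens and Hall (2002) place on the transformation excludes $\mathcal F$ and is, apart from constants, unchanged by such shifts.

Compact support is not essential, however. Let $F$ be continuous and let $z$ be a known function. Suppose that, for some $\rho>0$,

$$|z\{F^{-1}(u)\}-\beta\log u-Q(u)|\le Lu^\rho\qquad\text{for }0<u\le1/L.\tag{2.10}$$

Here $\beta$ is unknown, with $1/L\le|\beta|\le L$, and $Q$ is an unknown polynomial of degree less than $\nu=\lceil\rho\rceil$ whose coefficients are bounded by $L$. With $z(x)=\log|x|$ this is a tail condition of the kind studied by Hall and Welsh (1984). For suitable $L$ it holds for a Student tail on $d$ degrees of freedom with $\rho=2/d$, and for a Cauchy tail with any $\rho$. Outside the one tail, $F$ is unrestricted.

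Put $k=\lceil n^{2\rho/(2\rho+1)}\rceil$, $u_j=jk/n$ and $J=(m+\nu)(\nu+2)$, and write $X_{(i)}$ for the order statistics. Let $(\check\eta,\check\beta,\check Q)$ minimize

$$\sum_{j=1}^J\big[z(X_{(jk)})-\beta\log T_\eta(u_j)-Q\{T_\eta(u_j)\}\big]^2$$

over $\eta\in\mathcal E$, real $\beta$ and polynomials $Q$ of degree less than $\nu$. Neither $A$ nor the time order of the data is used.

**THEOREM 2.4.** *Assume* (2.1). *There is a constant $C_1=C_1(m,\rho)$ such that the following statements hold, uniformly over the stated classes.*

(a) *Under* (2.10), $\sup|\widehat F_{\check\eta}-F|=O_p(n^{-\rho/(2\rho+1)}\ell^{C_1})$.

(b) *If in addition $1/L\le F(0)\le F(1)\le1-1/L$, and $F$ has a density on $[0,1]$ with $|f^{(j)}|\le L$ for $0\le j\le s$, then*

$$\int_0^1(\hat f_{\check\eta}-f)^2=O_p(\varepsilon_n^2+n^{-2\rho/(2\rho+1)}\ell^{2C_1}).$$

(c) *If $f\in\mathcal F$, and we take $z(x)=\log x$ and $\rho=s$, then $\int(\hat f_{\check\eta}-f)^2=O_p(\varepsilon_n^2\ell^{2C_1})$.*

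*If* (2.2) *holds and $z(x)=\log|x|$, no estimator of $F$ has supremum error $o_p\{\min(v_n^{1/2},n^{-\rho/(2\rho+1)})\}$ uniformly under* (2.10).

When $\rho>s$, part (b) gives the rate for independent data with no logarithmic loss. We do not know whether the single logarithm of Theorem 2.1 can be attained for all $D$ without using the order of the data. Nor do we treat correlations that decay more slowly than every power.

## 3. Technical arguments

### 3.1. *Preliminary results*

Throughout, $n$ is sufficiently large. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $s$, $L$ and $M$, except in Section 3.5. We write $\tilde O(x)$ for a quantity bounded in absolute value by $C'\ell^{C'}x$, where $C'$ is nonrandom and may also depend on $m$. Put $\langle u\rangle=\min(u,1-u)$, and for $y\in\mathbb R^n$ put $\|y\|_n^2=n^{-1}\sum y_i^2$.

**3.1.1.** *The Normal tail.* Let $\lambda=\phi/\Phi$. For $x>0$,

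$$\lambda(-x)=x/\Psi(x^{-2}),\qquad\Psi(v)=\int_0^\infty\exp(-t-vt^2/2)\,dt.\tag{3.1}$$

The function $\Psi$ is positive and infinitely differentiable on $[0,\infty)$, with $\Psi(0)=1$. Hence $\lambda(y)\asymp1+|y|$ on $(-\infty,1]$, and every derivative of $\lambda$ of positive order is bounded there. Also $\lambda(y)/|y|\to1$ and $\lambda'(y)\to-1$ as $y\to-\infty$. In particular $\phi(y)\ge c\langle\Phi(y)\rangle$ for all $y$.

**3.1.2.** *The maps $P_\eta$ and $T_\eta$.* We have $P_\eta'=\phi(1+q_\eta)$, where $q_\eta(y)=yp_\eta(y)-p_\eta'(y)$. Each of $p_\eta,p_\eta',q_\eta,q_\eta'$ is $\tilde O(|\eta|)$, uniformly on the line. With $y=P_\eta^{-1}(u)$ and $\eta\in\mathcal E$,

$$T_\eta'(u)=\frac1{1+q_\eta(y)}=1+\tilde O(a),\qquad T_\eta''(u)=\frac{-q_\eta'(y)}{\{1+q_\eta(y)\}^3\phi(y)}=\frac{\tilde O(a)}{\langle u\rangle}.\tag{3.2}$$

Because of the cutoff, $T_\eta(u)=u$ near 0 and near 1. We extend $T_\eta$ by the identity outside $[0,1]$.

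For any $\eta,\xi\in\mathcal E$, with $\zeta=\eta-\xi$, we have uniformly in $y$

$$P_\eta^{-1}\{P_\xi(y)\}=y+p_\zeta(y)+\tilde O(a|\zeta|).\tag{3.3}$$

Indeed, $y(t)=P_{\xi+t\zeta}^{-1}\{P_\xi(y)\}$ satisfies $y'(t)=p_\zeta\{y(t)\}/[1+q_{\xi+t\zeta}\{y(t)\}]$. Therefore $y(t)-y=\tilde O(|\zeta|)$, and so $y'(t)=p_\zeta(y)+\tilde O(a|\zeta|)$ for $0\le t\le1$.

**3.1.3.** *Concentration of polynomial averages.* By (2.1) and Hölder's inequality, $\|\Sigma\|\le Mn^{m/(m+1)}=Mna^4$. Let $h_1,h_2$ be fixed polynomials, and let $Z$ be either of

$$\overline{h_1}=n^{-1}\sum_ih_1(Y_i),\qquad[h_1,h_2]=n^{-1}h_1(Y)^TAh_2(Y).$$

In both cases $|\nabla Z|^2\le C'n^{-1}(1+\max|Y_i|)^{C'}$. The Gaussian Poincaré inequality gives $\operatorname{var}(Z)\le\|\Sigma\|E|\nabla Z|^2=\tilde O(a^4)$. For polynomials of bounded degree in Gaussian variables, each $L_p$ norm is bounded by a dimension-free multiple of the $L_2$ norm [Janson (1997), Theorem 5.10]. Markov's inequality with large $p$ therefore yields

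$$P(|Z-EZ|>a/m)=o(n^{-2}).\tag{3.4}$$

From now on $\xi$ is the random vector of Section 2.2. By (3.4), the event

$$\Omega_0=\{\xi\in\mathcal E,\ \max_i|Y_i|\le\ell\}$$

has probability $1-o(n^{-2})$.

**3.1.4.** *The remainder in the Hermite expansion.* Let $G_n$ be the empirical distribution function of the $Y_i$, and put

$$r=G_n-P_\xi,\qquad R=G_n-\Phi+\phi\sum_{k<m}\xi_kH_k.$$

Both vanish at $\pm\infty$, and $|r-R|\le1/n$ on $\Omega_0$. Since

$$1(Y_i\le y)=\Phi(y)-\phi(y)\sum_{k\ge0}H_k(y)H_{k+1}(Y_i)/(k+1)!,$$

an increment of $R$ is an average of indicators from which the Hermite components of degrees $0,\dots,m$ have been removed. Now $EH_k(Y_i)H_l(Y_j)$ equals $k!\,\tau_{ij}^k$ if $k=l$, and 0 otherwise. Parseval's identity and (2.1) thus give

$$E\{R(y')-R(y)\}^2\le Mn^{-1}\{\Phi(y')-\Phi(y)\},\qquad-\infty\le y<y'\le\infty.\tag{3.5}$$

Define

$$\Delta=n^{-1/2}+\sup_y\frac{|r(y)|}{\{\langle\Phi(y)\rangle+n^{-1}\}^{1/2}}.$$

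Dyadic chaining, as in Dehling and Taqqu (1989), shows that

$$E(\Delta^2;\Omega_0)=\tilde O(n^{-1}).\tag{3.6}$$

To see this, regard $R$ as a function of $u=\Phi(y)$ and use the grid of multiples of $2^{-I}$, where $n\le2^I<2n$. At a grid point $u\le2^{-i}$, $R$ is a sum of at most $I+1$ increments over distinct dyadic subintervals of $[0,2^{-i}]$, each of length at least $2^{-I}$. By the Cauchy–Schwarz inequality and (3.5), the maximum of $R^2$ over these points has expectation at most $(I+1)^2M2^{-i}/n$. Multiply by $2^{i+1}$, sum over $1\le i\le I$, and argue in the same way near $u=1$. Between neighboring grid points $G_n$ and $P_\xi$ are monotone, and $P_\xi$ increases by at most $2/n$. This proves (3.6).

**3.1.5.** *Reconstruction of $Y$.* Work on $\Omega_0$. Put $\hat u_i=G_n(Y_i)-(2n)^{-1}$ and $d_i=|P_\xi(Y_i)-\hat u_i|/\langle\hat u_i\rangle$. Since $\langle\hat u_i\rangle\ge(2n)^{-1}$, (3.2) gives $\langle\Phi(Y_i)\rangle+n^{-1}\le C\langle\hat u_i\rangle(1+d_i)$. By the definition of $\Delta$, $d_i\le C\Delta\langle\hat u_i\rangle^{-1/2}(1+d_i)^{1/2}$, whence

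$$\min(1,d_i)\le C\Delta\langle\hat u_i\rangle^{-1/2}.\tag{3.7}$$

If $d_i\le1/2$ then $|\widehat Y_i(\xi)-Y_i|\le Cd_i$, because $(P_\xi^{-1})'(u)\le C/\langle u\rangle$. Otherwise the difference is at most $2\ell$, because $|\widehat Y_i(\eta)|\le\ell$ for all $\eta\in\mathcal E$. Since $n^{-1}\sum_i\langle\hat u_i\rangle^{-1}\le C\ell$, we obtain $\|\widehat Y(\xi)-Y\|_n=\tilde O(\Delta)$. Applying (3.3) at $y=\widehat Y_i(\xi)$, we conclude that, uniformly in $\eta\in\mathcal E$ and with $\zeta=\eta-\xi$,

$$\Big\|\widehat Y(\eta)-Y-\sum_{k<m}\zeta_kH_k(Y)\Big\|_n=\tilde O(\Delta+a|\zeta|).\tag{3.8}$$

### 3.2. *Proof of Theorem 2.1*

Write $\zeta=\eta-\xi$ and $\zeta'=(\zeta_2,\dots,\zeta_{m-1})$. The expansions below are uniform in $\eta\in\mathcal E$, and so apply to random $\eta$.

**3.2.1.** *Expansion of $S$.* On the cube $[-2\ell,2\ell]^n$ the first derivative of $S_j$ in a direction $e$ is $\tilde O(\|e\|_n)$, and the second is $\tilde O(\max_ie_i^2)$. Both facts follow from $\|A\|\le M$. Hence, by (3.8), on $\Omega_0$,

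$$S_j\{\widehat Y(\eta)\}=S_j(Y)+\sum_k\Gamma_{jk}\zeta_k+\tilde O(\Delta+a|\zeta|),$$

where

$$\Gamma_{jk}=[H_j'H_k,H_1]+[H_j,H_k]-2[H_k,H_1]\,\overline{H_j'}-[H_1,H_1]\,\overline{H_j''H_k}.$$

Let $\Omega$ be the part of $\Omega_0$ on which every bracket and every average in these expressions is within $a$ of its mean. By (3.4), $P(\Omega^c)\le n^{-2}$.

Gaussian integration by parts gives

$$E[h,H_1]=n^{-1}\operatorname{tr}(A\Sigma)\,Eh'(Y_1)=\{\kappa+O(n^{-1})\}Eh'(Y_1).$$

Also $EH_j'(Y_1)=0$ for $j\ge2$. The mean of $[H_j,H_k]$ vanishes for $j\ne k$. For $j=k$ it is nonnegative, because both $A$ and the entrywise $j$th power of $\Sigma$ are nonnegative definite. The terms in $H_j''H_k$ cancel, and on $\Omega$

$$\Gamma_{jk}=\kappa E\{H_j'(Y_1)H_k'(Y_1)\}+E[H_j,H_k]+\tilde O(a)=\gamma_j1(j=k)+\tilde O(a),$$

where $\gamma_j\ge\kappa\ge1/M$.

Next, $S_j(Y)=U_j-U_1\overline{H_j'}$, where $U_j=[H_j,H_1]-\kappa\overline{H_j'}$. We use the following identity of Stein (1981); see also Bellec and Zhang (2021). If $W$ is a standard Normal vector and $V$ is a polynomial vector field with Jacobian matrix $V'$, then

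$$E\{W^TV(W)-\operatorname{div}V(W)\}^2=E|V(W)|^2+E\operatorname{tr}\{V'(W)^2\}.$$

Take $Y=\Sigma^{1/2}W$ and $V=\Sigma^{1/2}AH_j(Y)$, and let $\Lambda$ be the diagonal matrix with entries $H_j'(Y_i)$. Then $W^TV=n[H_j,H_1]$ and $\operatorname{div}V=\sum_i(A\Sigma)_{ii}H_j'(Y_i)$. By (2.3),

$$|V|^2\le M^2\sum_iH_j(Y_i)^2,\qquad\operatorname{tr}(V'^2)=\operatorname{tr}\{(\Lambda\Sigma A)^2\}\le M^2\sum_iH_j'(Y_i)^2.$$

Replacing $(A\Sigma)_{ii}$ by $\kappa$ changes the divergence by an amount that is bounded in $L_2$. Therefore $EU_j^2=\tilde O(n^{-1})$.

Put $\Delta_1=\Delta+\sum_{j=1}^{m-1}|U_j|$. We have shown that $E(\Delta_1^2;\Omega)=\tilde O(n^{-1})$ and that, on $\Omega$,

$$S_j\{\widehat Y(\eta)\}=\gamma_j\zeta_j+\tilde O(\Delta_1+a|\zeta|),\qquad2\le j\le m-1.\tag{3.9}$$

**3.2.2.** *Expansion of $B$.* Recall that $b=\Phi^{-1}\circ F$, so that $F_n=G_n\circ b$ and $F=T_\eta\circ P_\eta\circ b$. By (3.2),

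$$\widehat F_\eta-F=\{1+\tilde O(a)\}\,e,\qquad e=(G_n-P_\eta)\circ b=(r+\phi p_\zeta)\circ b.\tag{3.10}$$

Put $y_j=b(x_j)$ and

$$Z_1=\delta^s+\delta^{-1}\sum_{j=1}^{s+1}\{|r(y_j)|+|r(y_{N-j})|\}.$$

By (3.5), $E(Z_1^2;\Omega)\le C\{\delta^{2s}+(n\delta)^{-1}\}\le C\varepsilon_n^2$. At the points appearing in $Z_1$ we have $|y|\sim(2\log N)^{1/2}$, so the cutoff is inactive and $\phi(y)=\tilde O(\delta)$. Since $|\partial_\pm F|\le L\delta^s$, (3.10) gives

$$\partial_\pm\widehat F_\eta=\sum_{k<m}\alpha_k^\pm\zeta_k+O(Z_1)+\tilde O(a|\zeta|),\qquad\alpha_k^\pm=\partial_\pm\{(\phi H_k)\circ b\}=\tilde O(1).\tag{3.11}$$

We need the first two coefficients precisely. For $1\le j\le s+1$,

$$(\phi H_k)(y_j)=F(x_j)\,(\lambda H_k)(y_j),\qquad F(x_j)=f(0)\,j\delta\,\{1+O(\delta)\}.$$

Since $\sum_j(-1)^j\binom{s+1}jj=0$, subtracting $(\lambda H_k)(y_1)$ from each $(\lambda H_k)(y_j)$ changes $\alpha_k^-$ by only $\tilde O(\delta)$. As functions of $\log\Phi(y)$, the quantities $\lambda(y)$ and $y\lambda(y)$ have derivatives $\lambda'/\lambda\sim-1/|y|$ and $1+y\lambda'/\lambda\to2$. Hence

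$$\alpha_0^-\sim-c_sf(0)(2\log N)^{-1/2},\qquad\alpha_1^-\sim2c_sf(0),\qquad c_s=\sum_{j=1}^{s+1}(-1)^j\binom{s+1}jj\log j,$$

uniformly over $\mathcal F$. The constant $c_s$ is nonzero. Up to sign it is an $(s+1)$th difference of $t\log t$, whose $(s+1)$th derivative has no zero on $(0,\infty)$.

Since $\phi H_0$ is even and $\phi H_1$ is odd,

$$\alpha_0^+\sim-c_sf(1)(2\log N)^{-1/2},\qquad\alpha_1^+\sim-2c_sf(1).$$

The change of sign separates $\zeta_0$ from $\zeta_1$, and (3.11) implies

$$|B(\eta)|\ge c(\ell^{-1/2}|\zeta_0|+|\zeta_1|)-CZ_1-\tilde O(|\zeta'|+a|\zeta|).$$

**3.2.3.** *Accuracy of $\hat\eta$.* On $\Omega$ the vector $\xi$ lies in $\mathcal E$. By (3.9) and (3.11), the value of (2.4) at $\xi$ is at most $CZ_1+w\tilde O(\Delta_1)$. The same bound therefore holds at $\hat\eta$. For $\zeta=\hat\eta-\xi$ this gives

$$c(\ell^{-1/2}|\zeta_0|+|\zeta_1|+w|\zeta'|)\le CZ_1+w\tilde O(\Delta_1)+\tilde O(|\zeta'|+wa|\zeta|).$$

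The last term can be absorbed on the left, since $w$ exceeds each power of $\ell$ and $wa$ is smaller than each negative power of $\ell$. Furthermore $w^2\tilde O(n^{-1})=o(\varepsilon_n^2)$. Therefore

$$E(\ell^{-1}\zeta_0^2+\zeta_1^2+w^2|\zeta'|^2;\,\Omega)\le C\varepsilon_n^2.\tag{3.12}$$

**3.2.4.** *Passage to the density.* Return to a general $\eta\in\mathcal E$, and work on $\Omega_0$. Put $t_j=P_\eta(y_j)$, $e_j=e(x_j)$ and

$$D_j=\widehat F_\eta(x_j)-F(x_j)=T_\eta(t_j+e_j)-T_\eta(t_j).$$

Interpolation followed by differentiation is linear and annihilates constants. Applied to $F$, it has error $O(\delta^s)$. Hence

$$\int_0^1(\hat f_\eta-f)^2\le C\delta^{2s}+C\delta^{-1}\sum_j(D_{j+1}-D_j)^2.$$

For $0<t<1$ and all real $v$ we have $|T_\eta'(t+v)-T_\eta'(t)|\le|v|/\langle t\rangle$. This follows from the second part of (3.2) when $|v|\le\langle t\rangle/2$, and from the first part otherwise. Thus, for $1\le j\le N-2$,

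$$\begin{aligned}|D_{j+1}-D_j|&\le2|e_{j+1}-e_j|+\int_{t_j}^{t_{j+1}}|T_\eta'(t+e_j)-T_\eta'(t)|\,dt\\&\le2|e_{j+1}-e_j|+C|e_j|/\min(j,N-j).\end{aligned}$$

For $j=0$ and $j=N-1$ the first term suffices, because $e_0=e_N=0$. Hardy's inequality, $\sum_{j\ge1}(e_j/j)^2\le4\sum_{j\ge1}(e_j-e_{j-1})^2$, applied from each end, gives $\sum(D_{j+1}-D_j)^2\le C\sum(e_{j+1}-e_j)^2$.

Since $(\phi p_\zeta)'=-\phi q_\zeta$, the Cauchy–Schwarz inequality bounds the sum of the squared increments of $\phi p_\zeta$ by $L\delta\int q_\zeta^2\phi$. Consequently

$$\int_0^1(\hat f_\eta-f)^2\le C(Z_2+\zeta_0^2+\zeta_1^2)+\tilde O(|\zeta'|^2),\tag{3.13}$$

where $Z_2=\delta^{2s}+\delta^{-1}\sum_j\{r(y_{j+1})-r(y_j)\}^2$. By (3.5), $E(Z_2;\Omega_0)\le C\varepsilon_n^2$.

**3.2.5.** *Completion of the proof.* By (3.10),

$$\sup|\widehat F_\eta-F|\le C(\Delta+|\zeta_0|+|\zeta_1|)+\tilde O(|\zeta'|).$$

Together with (3.6), (3.12) and (3.13), this bounds the contribution of $\Omega$ to (2.5). For (2.6), apply (3.13) with $\eta=(0,\hat\eta_1,\dots,\hat\eta_{m-1})$, for which $\zeta_0=-\bar Y$. Finally, $|\hat f_\eta|\le CN$, $0\le\widehat F_\eta\le1$, $|\hat\eta_0|\le1$ and $E\bar Y^4\le3$. Since $P(\Omega^c)\le n^{-2}$, the complement of $\Omega$ contributes $O(n^{-1})$ to each expectation. ∎

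### 3.3. *Proof of Theorem 2.2*

**3.3.1.** *A divergence bound.* Suppose that two marginal distributions are related by $\Phi^{-1}\circ F_1=T\circ\Phi^{-1}\circ F_0$, where $T(y)=y+\theta+\psi(y)$ and $|\psi'|\le1/2$. Apply $\Phi^{-1}\circ F_0$ to the data. The resulting vector has the $N(0,\Sigma)$ density $\phi_\Sigma$ under $F_0$, and density $\phi_\Sigma\{T(y)\}\prod_iT'(y_i)$ under $F_1$. Since $E\{(\Sigma^{-1}Y)_i\psi(Y_i)\}=E\psi'(Y_1)$, the Kullback–Leibler divergence from the first law to the second is

$$nE[\psi'(Y_1)-\log\{1+\psi'(Y_1)\}]+\tfrac12E[\{\theta\mathbf 1+\psi(Y)\}^T\Sigma^{-1}\{\theta\mathbf 1+\psi(Y)\}].$$

By (2.2) it is at most

$$\theta^2/v_n+nE\{\psi'(Y_1)^2+M\psi(Y_1)^2\}.\tag{3.14}$$

When (3.14) is at most $1/2$, Pinsker's inequality shows that the two error probabilities of any test sum to at least $1/2$. We use this in the two-point method and in Assouad's lemma [Tsybakov (2009), Chapter 2].

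**3.3.2.** *The term $\varepsilon_n^2$.* Fix a smooth, nonzero function $h$ supported in $(0,1)$, and consider the densities

$$1+c_1\delta^s\sum_j\sigma_jh'\{(x-x_j)/\delta\},\qquad\sigma_j\in\{0,1\}.$$

The sum is over the cells $[x_j,x_{j+1}]$ contained in $[1/4,3/4]$. For small $c_1$ these densities belong to $\mathcal F$. Changing one $\sigma_j$ corresponds to $\theta=0$ and to a function $\psi$ that is supported on a set of Normal probability $O(\delta)$, with $|\psi|+|\psi'|=O(c_1\delta^s)$. Then (3.14) is $O(c_1^2n\delta^{2s+1})=O(c_1^2)$. There are at least $c/\delta$ cells, and each contributes a constant multiple of $\delta^{2s+1}$ to the squared $L_2$ distance. Assouad's lemma gives the lower bound $c\varepsilon_n^2$.

**3.3.3.** *The logarithmic term.* Let $F_0$ be uniform, and put $\theta=c_1\min(v_n^{1/2},\delta^s\ell^{1/2})$. We shift the Gaussian scale by $\theta$ and then remove the resulting singularities at the endpoints. For $0<x\le1/2$, with $y=\Phi^{-1}(x)$, define

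$$\omega_\theta(x)=\log\Phi(y+\theta)-\log\Phi(y),$$

$$\omega(x)=\chi(x/\delta)\,\omega_\theta(\delta)+\{1-\chi(x/\delta)\}\,\omega_\theta(x),\qquad F_1(x)=xe^{\omega(x)}.$$

Define $1-F_1(1-x)$ in the same way, with $-\theta$ in place of $\theta$. Then $F_1=\Phi(\Phi^{-1}+\theta)$ on $[2\delta,1-2\delta]$, and $F_1\ge F_0$ everywhere. We give the calculations for $x\le1/2$; those for the other half are identical.

By Section 3.1.1, each derivative of $\omega_\theta$ of positive order with respect to $y$ is $O(\theta)$. Also $d/dx=\phi(y)^{-1}d/dy$ and $\phi(y)\asymp x(1+|y|)$. It follows, first for $\omega_\theta$ and then by Leibniz's rule for $\omega$, that

$$|\omega^{(i)}(x)|\le C\theta x^{-i}/(1+|y|),\qquad1\le i\le s+1.\tag{3.15}$$

Moreover $|\omega|\le C\theta\ell^{1/2}=o(1)$, and $\omega$ is constant on $(0,\delta]$. Thus $F_1'=1+o(1)$ uniformly. For $2\le i\le s+1$ the derivative $F_1^{(i)}$ vanishes on $(0,\delta]$, while on $[\delta,1/2]$

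$$|F_1^{(i)}(x)|\le C\theta x^{-s}/(1+|y|)\le C\theta\delta^{-s}\ell^{-1/2}\le Cc_1.$$

(For the middle inequality, treat $x\le\delta^{1/2}$ and $x>\delta^{1/2}$ separately.) Hence $F_1'\in\mathcal F$ when $c_1$ is small.

Now let $T=\Phi^{-1}\circ F_1\circ\Phi$ and $\psi(y)=T(y)-y-\theta$. Then $\psi$ vanishes unless $\langle\Phi(y)\rangle\le2\delta$. For $x=\Phi(y)\le2\delta$,

$$\log\Phi\{T(y)\}=\log\Phi(y)+\omega(x).$$

Both $y$ and $T(y)$ lie below $\Phi^{-1}(3\delta)$, where $\lambda\ge c\ell^{1/2}$. Therefore $|T(y)-y|\le C\theta$. Differentiating gives

$$\lambda\{T(y)\}\,T'(y)=\lambda(y)+\omega'(x)\phi(y).$$

Since $\lambda'$ is bounded and $|\omega'(x)\phi(y)|\le C\theta$, we obtain $|\psi'|\le C\theta\ell^{-1/2}$. Integrating from $y_*=\Phi^{-1}(2\delta)$, and using $E(y_*-Y_1)_+^2\le C\delta$, we find that

$$E\{\psi(Y_1)^2+\psi'(Y_1)^2\}\le C\delta\theta^2/\ell.$$

So (3.14) is at most $\theta^2/v_n+Cn\delta\theta^2/\ell\le Cc_1^2$.

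On $[1/4,3/4]$ we have $F_1'(x)=\exp(-\theta y-\theta^2/2)$ and $F_1-F_0\ge c\theta$. Hence $\int(F_1'-1)^2\ge c\theta^2$, and the two means differ by $\int(F_1-F_0)\ge c\theta$. For small $c_1$ the two-point method gives (2.8) and, with Section 3.3.2, (2.7).

**3.3.4.** *Linear estimators.* Let $\mathcal Kh=\int K_n(\cdot,u)h(u)\,du$, and let $\mathcal R$ be the maximum risk of $\tilde f$. Since $\operatorname{cov}\{\tilde f(x),\bar Y\}=\bar v_n\,\mathcal K(fb)(x)$, the Cauchy–Schwarz inequality gives

$$\|\mathcal Kf-f\|_2^2+\bar v_n\|\mathcal K(fb)\|_2^2\le\mathcal R\qquad\text{for all }f\in\mathcal F.$$

Let $f_0=1$. Fix an infinitely differentiable $f_2\in\mathcal F$ such that $F_2-F_0$ is nonzero and compactly supported in $(0,1/2)$. With $b_i=\Phi^{-1}\circ F_i$, the function

$$h=f_2b_2-f_0b_0=(\phi\circ b_0-\phi\circ b_2)'$$

is smooth, nonzero and compactly supported, and has zero integral. Thus $1+c_2h\in\mathcal F$ for some $c_2>0$.

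The bias terms for $f_0$ and $1+c_2h$ give $\|\mathcal Kh-h\|_2\le2\mathcal R^{1/2}/c_2$. The variance terms for $f_0$ and $f_2$ give $\|\mathcal Kh\|_2\le2(\mathcal R/\bar v_n)^{1/2}$. Since $\bar v_n\le1$ and $h$ is fixed, $\mathcal R\ge c\bar v_n$. ∎

### 3.4. *Proof of Theorem 2.3*

Condition (2.9) implies (2.1) for large $m$, and also (2.2). It gives $\bar v_n\le n^{-2}\sum|\tau_{ij}|=O(n^{-D})$. If weights $w_j$ sum to 1, Parseval's identity and the Cauchy–Schwarz inequality show that

$$1\le\operatorname{var}\Big(\sum_jw_jY_j\Big)\,\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{j=1}^ne^{ijt}\Big|^2\frac{dt}{g(t)}.$$

The integral is bounded by a multiple of $\int_{-\pi}^{\pi}\min(n^2,t^{-2})|t|^{1-D}\,dt$, which is of order $n^D$. Hence $v_n\asymp\bar v_n\asymp n^{-D}$, with constants depending on the series.

The Hermite expansion shows that the variance of the sample mean lies between $\bar v_n\{E(X_1Y_1)\}^2$ and $n^{-2}\sum|\tau_{ij}|$. Its maximum risk is therefore of order $n^{-D}$. The estimator $\int_0^1(1-\widehat F)$ of $\mu$ has error at most $\sup|\widehat F-F|$. The stated rates now follow from Theorems 2.1 and 2.2, with $A=\Sigma^{-1}$.

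For the last assertion write $A=\mathsf D^T\mathsf D$, where $\mathsf D$ is the first-difference matrix. Then $\|A\|\le4$. The absolute row and column sums of $\mathsf D\Sigma$ are at most $2\sum_{k\ge0}|\tau_{k+1}-\tau_k|$, so $\|A\Sigma\|$ is bounded. The diagonal entries of $A\Sigma$ equal $2(1-\tau_1)>0$, except for the first and last, which equal $1-\tau_1$. Thus (2.3) holds for some $M$.

Let $m_n$ be the largest $m\in[3,n]$ such that $n\ge n_0(s,L',M',m)$ for all integers $2\le L',M'\le m$. It is defined for large $n$, and $m_n\to\infty$. Condition (2.1) remains true when $m$ is increased, and the constant $C$ in Theorem 2.1 does not depend on $m$. The assertion follows. ∎

### 3.5. *Proof of Theorem 2.4*

In this section all constants may depend on $m$ and $\rho$. The powers of $\ell$ depend on nothing else. Put $\delta_1=k/n$, so that $u_j=j\delta_1$ and $\delta_1^\rho\asymp k^{-1/2}$, and now let $y_j=\Phi^{-1}(u_j)$.

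**3.5.1.** *Linear independence in the tail.* Let $p$ and $\pi$ be polynomials of degrees less than $m$ and $\nu$, respectively, with coefficient norms $|p|$ and $|\pi|$. Let $\gamma$ be real. We claim that

$$|p|+|\gamma|+|\pi|=\tilde O(E_*),\qquad E_*=\max_{1\le j\le J}|\lambda(y_j)p(y_j)+\gamma\log j+\pi(j)|.\tag{3.16}$$

With $y=\Phi^{-1}(u)$, define

$$G(u)=\phi(y)p(y)+\gamma u\log(u/\delta_1)+u\,\pi(u/\delta_1).$$

Then $|G(u_j)|\le C\delta_1E_*$, and

$$G^{(\nu+1)}(u)=\phi(y)^{-\nu}\{p_{\nu+1}(y)+(-1)^{\nu-1}(\nu-1)!\,\gamma\,\lambda(y)^\nu\},\tag{3.17}$$

where $p_0=p$ and $p_{i+1}=p_i'+(i-1)yp_i$. If $p\ne0$, the degree of $p_{\nu+1}$ is $\deg p+\nu-1$. So $p\mapsto p_{\nu+1}$ is injective, and $\deg p_{\nu+1}<d$, where $d=m+\nu-1$.

Divide $1,\dots,J$ into $d+1$ runs of $\nu+2$ consecutive integers, and take the $(\nu+1)$th difference of $G$ along each run. The mean value theorem gives $d+1$ points of $[\delta_1,J\delta_1]$, at least $\delta_1$ apart, at which $|G^{(\nu+1)}|\le C\delta_1^{-\nu}E_*$. At the corresponding values of $y$ the expression in braces in (3.17) is $\tilde O(E_*)$. These values are of size $\ell^{1/2}$ and are at least $c\ell^{-1/2}$ apart. A $d$th divided difference in $y$ eliminates $p_{\nu+1}$, and gives

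$$\gamma\,(\lambda^\nu)^{(d)}(y^*)=\tilde O(E_*)$$

at an intermediate point $y^*$.

By (3.1), $\lambda(-x)^\nu=x^\nu\Psi(x^{-2})^{-\nu}$. The Taylor coefficients of $\Psi$ at 0 are $(-1)^i(2i)!/(2^ii!)$, so its Taylor series has radius of convergence zero. The Taylor series of $\Psi^{-\nu}$ therefore cannot terminate, since otherwise its $(-1/\nu)$th power would converge near 0. It follows that $\lambda(-x)^\nu$ is a polynomial of degree $\nu$ plus $x^{-i}\Psi_1(x^{-2})$, for some $i\ge1$ and a smooth $\Psi_1$ with $\Psi_1(0)\ne0$.

Since $d>\nu$, we obtain $|(\lambda^\nu)^{(d)}(y^*)|\ge c|y^*|^{-i-d}$. Hence $\gamma=\tilde O(E_*)$. Lagrange interpolation gives the same bound for the coefficients of $p_{\nu+1}$, and so for those of $p$. Interpolation at $j=1,\dots,\nu$ then gives it for $\pi$. This proves (3.16).

**3.5.2.** *Upper bounds.* Work on $\Omega_0$, and write $\tilde O_p$ for the analogue of $\tilde O$ in probability. By (3.6), (3.7) and (3.2),

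$$\Phi(Y_{(jk)})=T_\xi(u_j)\{1+\tilde O_p(k^{-1/2})\}.$$

In view of (2.10), the least-squares residuals at $(\xi,\beta,Q)$ are $\tilde O_p(k^{-1/2})$. So are those at the minimizer, and hence so are the differences between the two sets of fitted values.

Put $\zeta=\check\eta-\xi$ and $\gamma=\check\beta-\beta$, and define the polynomial $\pi$ by

$$\gamma\log t+(\check Q-Q)(t)=\gamma\log(t/\delta_1)+\pi(t/\delta_1).$$

By (3.2) and (3.3),

$$T_{\check\eta}(u_j)=j\delta_1\{1+\tilde O(a)\},\qquad\log\frac{T_{\check\eta}(u_j)}{T_\xi(u_j)}=\lambda(y_j)p_\zeta(y_j)+\tilde O(a|\zeta|).$$

In particular $Q\{T_{\check\eta}(u_j)\}-Q\{T_\xi(u_j)\}=\tilde O(\delta_1|\zeta|)$. Subtracting the fitted values, we obtain

$$\beta\lambda(y_j)p_\zeta(y_j)+\gamma\log j+\pi(j)=\tilde O_p(k^{-1/2})+\tilde O\{(a+\delta_1)(|\zeta|+|\gamma|+|\pi|)\}.$$

The cutoff is inactive at each $y_j$, so (3.16) applies. The last term can be absorbed, and $|\beta|\ge1/L$. Therefore $|\zeta|=\tilde O_p(k^{-1/2})$.

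Part (a) now follows from (3.10) and (3.6), which hold for every continuous $F$.

For (b), repeat Section 3.2.4. Now $\langle t\rangle$ is bounded away from zero on $[t_0,t_N]$, so $|D_{j+1}-D_j|\le2|e_{j+1}-e_j|+C\delta|e_j|$ for all $j$. Thus (3.13) holds with an additional term $C\sup e^2\le C(\Delta^2+|\zeta|^2)$, and (b) follows.

For (c), observe that $F^{-1}(u)/u=\int_0^1(F^{-1})'(tu)\,dt$ is bounded away from zero and has $s$ bounded derivatives. Taylor expansion of its logarithm gives (2.10) with $\beta=1$, $\rho=s$ and a larger $L$. Now apply (3.13).

**3.5.3.** *Lower bound.* Use the pair $F_0,F_1$ of Section 3.3.3, with $\delta_1$ in place of $\delta$ and $\theta=c_1\min(v_n^{1/2},\delta_1^\rho)$. The divergence is again $O(c_1^2)$, and $F_1(1/2)-F_0(1/2)\ge c\theta$.

The uniform distribution $F_0$ satisfies (2.10). If $u=F_1(x)\le1/2$, then $x\le u$ and $\log x=\log u-\omega(x)$. By (3.15), and because $\omega$ is constant on $(0,\delta_1]$,

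$$|\omega(x)-\omega(\delta_1)|\le C\theta\log_+(x/\delta_1)\le Cc_1u^\rho.$$

Hence, for small $c_1$, $F_1$ satisfies (2.10) with $\beta=1$ and $Q=-\omega(\delta_1)$. The two-point method completes the proof. ∎
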